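# No Theory of Finite Order Captures ∞-Width Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The π-limit of Yang, Santacroce and Hu (2022) is an efficiently computable substitute for the feature learning μ-limit. Its authors expected the two to perform alike once the projection rank $r$ is large. We show that they need not, and that the obstruction applies to a whole hierarchy of theories. We first derive the $r\to\infty$ limit at every depth. It has *order 2*: it can be computed with sums and entrywise operations on arrays with two data indices. We then remove a small fraction of the addition table of a group of size $q$. One gradient step of a relu network of polynomial width recovers every missing entry. Every order-2 predictor has accuracy $O(1/q)$, whatever its depth, norm or training time. Finally, on random parity data with $N$ examples, the μ-limit makes every prediction that Gaussian elimination can make, while every predictor of order $o(N)$ is at chance. No complexity assumption is used.

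## 1 Introduction

The Neural Tangent Kernel (NTK) is convenient because it reduces training to operations on matrices indexed by examples. The *μ-limit* (Yang and Hu, 2020) adds feature learning, but its equations contain integrals over all examples jointly. Much work has tried to keep feature learning while returning to matrices.

The *π-limit* (Yang, Santacroce and Hu, 2022) does so by projecting gradients onto an $r$-dimensional space. It is deep, nonlinear and exactly computable, and it matches wide networks on CIFAR10 and Omniglot. Section 3.2.1 of that paper states the belief that for large $r$ it should perform like the μ-limit. Behind this is a broader question: can feature learning be described by pairwise quantities, or failing that, by correlations among boundedly many examples?

**Contributions** We answer both questions in the negative. Call the number of indices that a theory's arrays may carry its *order* (Definition 3.1). For data with $N$ examples and $O(N)$ coordinates, we prove

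$$
\text{π-limit as } r\to\infty:\ \text{order } 2,
\qquad
\text{μ-limit}:\ \text{order } \Theta(N)\ \text{in the worst case}. \tag{$\star$}
$$

Theorem 3.2 derives the infinite-rank π-limit. Corollary 4.3 separates it from relu networks on a group table, where the test accuracies are $O(1/q)$ and $1$. Theorems 4.4 and 4.5 show that no sublinear order reproduces even the signs of the μ-limit's predictions. These lower bounds concern generalization, so additional depth or capacity does not overcome them.

## 2 Why Are Pairwise Quantities Not Enough? An Example

With one hidden layer, the μ-limit is described by a random neuron $(u,w)\in\mathbb R^d\times\mathbb R^{d_{\rm out}}$, initially standard Gaussian. The prediction and the gradient step are

$$
f(\xi)=\mathbb E\,w\,\phi(\langle u,\xi\rangle),\qquad
(u,w)\leftarrow(u,w)-\eta\nabla_{(u,w)}\sum_i\langle\chi_i,w\rangle\,\phi(\langle u,\xi_i\rangle). \tag{1}
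$$

Here $\chi_i=\nabla_f\mathcal L(f(\xi_i),y_i)$ is held fixed in the gradient, and $\mathrm{relu}'(0)=0$. The width-$n$ *μ-net* obeys the same equations, with $\mathbb E$ replaced by an average over $n$ independently initialized neurons.

Consider learning the addition table of a vector space over $\mathbb F_2$, that is, bitwise XOR. If cells $(a,b')$ and $(a',b)$ have the same label, then so do $(a,b)$ and $(a',b')$. Three known cells can therefore reveal a fourth. A gradient step can exploit this, because each of the three known cells updates one of the three weights that the fourth uses.

Every two of these four cells share a row, a column or a label, so the pattern is a complete graph on four vertices. Matrix products join patterns in series, and entrywise products join them in parallel. These operations never produce that graph. We turn this observation into an exact obstruction below.

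## 3 The π-Limit at Infinite Rank

### 3.1 Theories of Order $k$

Let $\mathcal I$ be the disjoint union of the examples (training and test), the input coordinates and the output coordinates. The *data arrays* are:

- the input matrix, and the label matrix with test labels set to zero;
- the equality relation on $\mathcal I$, and indicators of the kinds of index;
- the weights $\omega_t(i)$ of the examples in minibatch $t$, which vanish on test examples.

Arrays are extended by zero outside their natural domains.

**Definition 3.1.** Let $k\ge2$. An *order-$k$ program* starts from the data arrays and executes finitely many instructions

$$
T(i_1,\dots,i_h)=\sum_{j\in\mathcal I}F\big(T_1(\cdots),\dots,T_s(\cdots)\big),\qquad h\le k. \tag{2}
$$

Each $T_\ell$ is an earlier array evaluated at indices from $i_1,\dots,i_h,j$, and $F$ is an arbitrary function. A predictor has *order $k$* if its array of outputs $f(\xi_i)_c$ is produced by such a program, or is a limit of such arrays.

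There is no bound on running time, precision or the size of the entries.

Order 2 includes matrix products, transposes, traces and entrywise functions. It includes inverses and square roots of positive definite matrices, since these are polynomials in the matrix with coefficients determined by traces of its powers. Hence it includes NTK and NNGP regression. It also includes the iterations of recursive feature machines (Radhakrishnan et al., 2024) started from the identity metric, and of deep kernel machines (A. X. Yang et al., 2023) started from the NNGP.

Higher orders accommodate truncated hierarchies of correlation functions, in the spirit of Huang and Yau (2020). At the other extreme, every deterministic permutation-equivariant predictor has order at most $|\mathcal I|+2$: evaluate it on each enumeration of $\mathcal I$ and average.

### 3.2 Computing the Limit

**The π-Limit** Let $\mathcal V(t,x',x)=\mathbb E\,\phi(X')\phi(X)$, where $X',X$ are centered jointly Gaussian with variances $x',x$ and covariance $t$. Write $\mathcal K(g',g)=\mathcal V(\langle g',g\rangle,\|g'\|^2,\|g\|^2)$. With $L$ hidden layers, Theorems 3.4 and 3.5 of Yang, Santacroce and Hu (2022) give the recursion

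$$
\begin{aligned}
g^1_{ti}&=A^{1\top}\xi_i-\sum_{s<t}\eta_s\sum_j\langle\xi_j,\xi_i\rangle\,\delta^1_{sj},\\
g^l_{ti}&=J^l(g^{l-1}_{ti})-\sum_{s<t}\eta_s\sum_j\mathcal K(g^{l-1}_{sj},g^{l-1}_{ti})\,\delta^l_{sj},\qquad 2\le l\le L+1.
\end{aligned}\tag{3}
$$

The hidden vectors lie in $\mathbb R^r$, and the prediction is $g^{L+1}_{ti}$. The vector $\delta^l_{ti}$ is the gradient of $\omega_t(i)\mathcal L(g^{L+1}_{ti},y_i)$ with respect to $g^l_{ti}$. The initial layers are $J^{L+1}=0$ and

$$J^l(g)=A^{l\top}\mathcal V(B^lg,1,\|g\|^2),\qquad A^l,B^l\in\mathbb R^{r\times r},$$

with $\mathcal V$ applied entrywise. We allow squared loss, cross-entropy, or any $C^1$ function of the *margin* $\langle y,f\rangle$.

**Initialization** The columns of $\sqrt r A^1$ are iid from a fixed centered isotropic Gaussian, or uniform on a fixed centered sphere. The matrix $B^l$ is obtained by normalizing the rows of $\tilde B^l$. We take

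$$A^l=\sigma_r\big(I-\mathbf 1\mathbf 1^\top/r\big)W^l+\kappa_r\,r^{-1/2}\,\mathbf 1\,a^{l\top},$$

where $\tilde B^l,W^l,a^l$ have independent $\mathcal N(0,1/r)$ entries. For $Z\sim\mathcal N(0,1)$, assume that

$$\sigma_r\to\sigma,\qquad \sup_r|\kappa_r|<\infty,\qquad \sqrt r\,\kappa_r\,\mathbb E\phi(Z)\to\kappa .$$

These constants may depend on the layer. The choice $\sigma_r=\kappa_r$ is the original iid Gaussian initialization, scaled to keep the forward pass bounded. For relu it forces $\sigma=0$. We allow $\sigma_r\neq\kappa_r$ so that the results do not rest on this degeneracy.

**Theorem 3.2 (Infinite-Rank Limit).** *Let $\phi$ be relu, or $C^2$ with polynomially bounded second derivative. Fix the data, the depth and a finite training schedule. As $r\to\infty$, the predictions of the π-limit converge almost surely to a deterministic predictor of order 2. It is obtained from (3) by replacing each hidden initial layer with*

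$$\mathring J^l(g)=\kappa\,b(\|g\|^2)\,a^l+\sigma\,c(\|g\|^2)\,W^{l\top}\tilde B^lg,\tag{4}$$

*where $b(x)=\mathbb E\phi(\sqrt xZ)$ and $c(x)=\partial_1\mathcal V(0,1,x)$, and evaluating inner products by rule (5) in Appendix A.1. For relu, we assume that no hidden $g^l_{ti}$ vanishes in this limiting recursion, so that its gradients are defined.*

The limit is computable with polynomially many arithmetic operations and evaluations of the scalar functions involved. The theorem remains true with biases, fixed multipliers, per-layer learning rates, weight decay and gradient clipping.

## 4 Separations

### 4.1 Completing a Group Table

**Setup** Let $G$ be an abelian group of size $q$. As in studies of grokking (Power et al., 2022), the task is to predict $a+b$ from $(a,b)$. The input is the one-hot pair $e_a\oplus e_b$, and the label is $e_{a+b}$. Given a subgroup $K$, a *block* is a product of two cosets of $K$. Accuracy is computed with ties broken uniformly.

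**Theorem 4.1.** *Suppose that the training set is a union of blocks and that minibatch weights are constant on blocks, as in full-batch training. Then every order-2 predictor satisfies*

$$f(a,b)_{a+b+t}=f(a,b)_{a+b}\qquad\text{for all } t\in K$$

*at every test cell $(a,b)$. Its test accuracy is at most $1/|K|$, and its test cross-entropy is at least $\log|K|$.*

For example, take addition modulo a multiple $q$ of 10, and hide the cells in which both summands are multiples of 10. With 99% of the table available, the accuracy is at most $10/q$.

**Theorem 4.2.** *There are constants $\varepsilon_0,c,C,q_0>0$ with the following property. Let $G$ be a vector space over $\mathbb F_2$ of size $q\ge q_0$. Hold out exactly $\varepsilon q$ cells from each row, each column and each label, where $0<\varepsilon\le\varepsilon_0$. Take one step of (1) with relu, cross-entropy and any $\eta\ge q$. Then at every test cell,*

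$$f(a,b)_{a+b}-\max_{c'\ne a+b}f(a,b)_{c'}\ \ge\ c\,\eta^2\sqrt q .$$

*This holds for the μ-limit, and with probability at least $0.99$ for μ-nets of width $n\ge q^C$.*

One split satisfies both hypotheses. Fix $j\ge2$ with $\varepsilon=2^{-j}\le\varepsilon_0$. Choose an additive surjection $a\mapsto\bar a$ from $G$ to the field $\mathbb F_{2^j}$, with kernel $K$, and a field element $\lambda\neq0,1$. Hold out the cells with $\bar b=\lambda\bar a$. They form a union of blocks, and each row, column and label contains $|K|=\varepsilon q$ of them.

**Corollary 4.3 (π-Limit vs μ-Limit).** *On this split, one full-batch step gives the relu μ-limit perfect test accuracy and arbitrarily small test cross-entropy. For every depth, activation and full-batch schedule covered by Theorem 3.2, the test cross-entropy of the π-limit converges almost surely, as $r\to\infty$, to a value of at least $\log q-\log(1/\varepsilon)$.*

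Uniform guessing has cross-entropy $\log q$. The tie in Theorem 4.1 does not come from a symmetry of the dataset, since the μ-limit respects all such symmetries and breaks the tie. It comes from *local* symmetries that cannot be assembled into a global one.

### 4.2 Solving Parity Equations

Could a theory of order 3, or of order 100, close the gap? We show that it could not.

**Setup** Take three disjoint sets of $p$ vertices, called rows, columns and symbols. Each vertex $v$ carries a hidden bit $s_v$. An *edge* $e=(\alpha,\beta,\gamma)$ has one vertex of each kind, and has parity $\theta_e=s_\alpha+s_\beta+s_\gamma\in\mathbb F_2$. There are $m$ training edges. If $D_v$ is the training degree of $v$, put

$$\lambda_v=\max(D_v,1)^{-1/2},\qquad \psi_{v,a}=\lambda_v(-1)^a\,(e_{v,0}-e_{v,1})/\sqrt2 .$$

Each edge gives four examples, indexed by $a,b\in\mathbb F_2$:

$$\xi=\psi_{\alpha,a}+\psi_{\beta,b},\qquad y=\psi_{\gamma,a+b+\theta_e}.$$

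Call an edge *determined* if its indicator vector lies in the $\mathbb F_2$-span of the training edges. These are exactly the edges whose parity follows from the training data.

**Theorem 4.4 (The μ-Limit Performs Gaussian Elimination).** *Train the μ-limit (1) on any set of edges, in either setting below. Examples of undetermined edges always have margin zero. Examples of determined edges behave as follows.*

1. *For $\phi(x)=x^2$, logistic loss and any $\eta>0$, their margins are positive at every step $T\ge3p$.*
2. *For relu and the loss $-\langle y,f\rangle$, take $T=\lfloor t_*/\eta\rfloor$ steps. As $\eta\to0$ and then $t_*\to\infty$, their margins tend to $+\infty$. The ratio of each such margin to any training margin in the same connected component tends to 1.*

By part 2, the deduced labels are predicted as strongly as the training labels.

**Theorem 4.5 (No Finite Order Suffices).** *For each $\nu>2$ there is $c_\nu>0$ with the following property. Draw $m\ge p$ training edges and one test edge independently and uniformly. Let minibatch weights be constant on each edge.*

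1. *With probability at least $1-3p/(m+1)$, the test edge is determined.*
2. *With probability at least $1-200\,m\,p^{-1-1/\nu}$, every predictor of order $k\le c_\nu\,p\,(p/m)^\nu$ has test margin exactly zero.*

Take $m=300p$ and $p\to\infty$. The μ-limit is correct with probability at least $0.99$, while predictors of order up to a constant multiple of $|\mathcal I|$ are at chance with probability tending to 1. With the upper bound in Section 3.1, this proves $(\star)$. In terms of sample size, the μ-limit needs $O(p)$ edges, while every fixed order needs $p^{3/2-o(1)}$.

## 5 Related Works

Yang and Hu (2020) explain why direct evaluation of the μ-limit takes exponential time. Bordelon and Pehlevan (2022) describe it by self-consistent equations for kernels. Their update integrates over a process indexed by all examples jointly, so it is not an instruction of the form (2) with bounded $k$. Theorems 4.4 and 4.5 show that it cannot be rewritten using such instructions. Our treatment of the initial matrices is related to the deep linear limit of Chizat et al. (2022).

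Classical separations compare networks with a fixed kernel (Allen-Zhu and Li, 2019; Ghorbani et al., 2019), including on modular addition (Mohamadi et al., 2024). Abedsoltan et al. (2026) also prove a lower bound for regularized recursive feature machines, using the fact that the predictor lies in the span of transformed kernel sections. Our bounds allow any number of learned kernels and higher-order arrays. Abbe and Boix-Adserà (2022) derive limitations from global symmetries, which constrain the networks as well.

Recursive feature machines do learn group tables from random cellwise splits (Mallinar et al., 2024), and have been observed to fail on symmetric splits (Tomàs Bernal et al., 2026). Both findings are consistent with Theorem 4.1. The analysis of one large gradient step has precedents such as Ba et al. (2022).

The lower-bound technique comes from finite model theory. Order-$k$ programs are a tensor language of the kind that Geerts and Reutter (2022) relate to the Weisfeiler–Leman hierarchy. Lemma A.1 is a form of Hella's (1996) bijective game. The use of linear equations to defeat that game is due to Cai, Fürer and Immerman (1992) and Atserias, Bulatov and Dawar (2009). The expansion argument follows Ben-Sasson and Wigderson (2001). What is new here is the placement of the π-limit in this hierarchy, and the proofs that gradient descent escapes it.

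## 6 Conclusion

The π-limit is computable at infinite rank because its equations close on pairs of examples. The same property prevents it from making inferences that an ordinary network makes in one step, and closing the equations at a higher fixed order does not recover the μ-limit.

The results have three limits. The lower bounds require splits and minibatches that respect blocks. The rank tends to infinity for a fixed schedule, so we do not exclude that finite-rank fluctuations help over longer times. Finally, we prove a polynomial width bound only in Theorem 4.2. Whether such fluctuations can make a moderate rank outperform an infinite one remains open.

## A Proofs

Auxiliary notation is local to each subsection.

### A.1 The Infinite-Rank Limit (Theorem 3.2)

**Linear Programs** We use the following case of the Master Theorem (Yang, 2020, Theorem 2.10). Start from the vectors $A^{1\top}e_j$ and $a^l$. Form finitely many vectors by taking linear combinations with constant coefficients and multiplying by $W^l$, $\tilde B^l$ or their transposes.

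Assign a centered random variable $Z^x$ to each vector $x$. The initial variables have the joint law of one coordinate of the initial vectors, scaled by $\sqrt r$. The assignment respects linear combinations, and for each of these matrices $M$,

$$Z^{Mx}=\hat Z^{Mx}+\sum_y\theta_yZ^y,\qquad \mathbb E\,\hat Z^{Mx}\hat Z^{Mx'}=\mathbb E\,Z^xZ^{x'}.\tag{5}$$

Here $y$ ranges over vectors previously multiplied by $M^\top$, and $\theta_y$ is the coefficient of the symbol $\hat Z^{M^\top y}$ in $Z^x$. The $\hat Z$ are centered, jointly Gaussian and independent of the initial variables. Families belonging to different matrices are independent, with $M$ and $M^\top$ counted as different.

The theorem states that coordinate averages of polynomials in the vectors $\sqrt r\,x$ converge almost surely to the corresponding expectations. Using degrees two, one and four gives

$$\langle x,x'\rangle\to\mathbb EZ^xZ^{x'},\qquad \langle x,\mathbf 1\rangle/\sqrt r\to0,\qquad \|x\|_\infty\le\|x\|_4\to0.\tag{6}$$

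**Convergence** We show, by induction along the forward and backward passes, that each hidden vector in (3) is within $o(1)$ in norm of a vector in such a program. Almost surely, all the initial matrices have bounded operator norms, and $\|B^l-\tilde B^l\|_{\rm op}\to0$. The conclusions about inner products and sup norms in (6) therefore pass to the actual vectors.

The training terms in (3) are finite linear combinations of earlier vectors, with coefficients continuous in their inner products. The same is true of their contribution to $\delta^{l-1}_{ti}$, which is

$$-\sum_{s<t}\eta_s\sum_j\langle\delta^l_{sj},\delta^l_{ti}\rangle\big(\partial_1\mathcal V\,g^{l-1}_{sj}+2\,\partial_3\mathcal V\,g^{l-1}_{ti}\big).\tag{7}$$

Indeed, for smooth $\phi$ we have $\partial_1\mathcal V=\mathbb E\phi'(X')\phi'(X)$ and $2\partial_3\mathcal V=\mathbb E\phi(X')\phi''(X)$. For relu these equal $(\pi-\vartheta)/2\pi$ and $\sqrt{x'/x}\,\sin\vartheta/2\pi$, where $\vartheta$ is the angle between the two nonzero vectors. We may thus replace all these coefficients by their limits.

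It remains to treat $J^l$. Drop the layer index, and put $x=\|g\|^2$ and $\bar\phi=\mathbb E\phi(Z)$. Suppose first that $x$ has a positive limit. The function $\mathcal V$ is smooth near a nonsingular covariance, and $\|Bg\|_\infty\to0$ while $\|Bg\|$ stays bounded. Hence, with errors in Euclidean norm,

$$
\begin{aligned}
\mathcal V(Bg,1,x)&=\bar\phi\,b(x)\mathbf 1+c(x)Bg+o(1),\\
\partial_3\mathcal V(Bg,1,x)&=\bar\phi\,b'(x)\mathbf 1+c'(x)Bg+o(1).
\end{aligned}
$$

Also $\partial_1\mathcal V(Bg,1,x)=c(x)+o(1)$ uniformly in the entries. Since $A^\top\mathbf 1=\sqrt r\kappa_ra$, the first expansion and (6) give $J(g)=\mathring J(g)+o(1)$.

For the backward pass, note that $\kappa_r\langle a,\delta\rangle\to0$. If $\bar\phi\ne0$, this holds because $\kappa_r\to0$. If $\bar\phi=0$, it holds because $a$ does not enter the limiting program. Thus $A\delta=\sigma W\delta+o(1)$, while $\langle A\delta,\mathbf 1\rangle=\sqrt r\kappa_r\langle a,\delta\rangle$ exactly. Therefore

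$$
\begin{aligned}
\nabla_g\langle\delta,J(g)\rangle&=B^\top(\partial_1\mathcal V\circ A\delta)+2\langle A\delta,\partial_3\mathcal V\rangle g\\
&=\sigma c(x)\tilde B^\top W\delta+2\big[\kappa b'(x)\langle a,\delta\rangle+\sigma c'(x)\langle W\delta,\tilde Bg\rangle\big]g+o(1).
\end{aligned}\tag{8}
$$

This is the backward pass through (4).

If $\phi$ is smooth and $x\to0$, the Hermite expansion gives

$$|\mathcal V(t,1,x)-\mathcal V(0,1,x)|\le C|t|,\qquad |\partial_3\mathcal V(t,1,x)-\partial_3\mathcal V(0,1,x)|\le C|t|/\sqrt x.$$

The forward conclusion follows as before. The coefficient of $g$ in the first line of (8) stays bounded, so that term vanishes. This completes the induction.

**The Limit Has Order 2** Apart from its time, layer and role, each vector carries at most one index from $\mathcal I$. The same holds for each initial variable and each symbol $\hat Z$. Store the coefficients of the symbols in the vectors as matrices on $\mathcal I$, and store their covariances likewise.

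Inner products and rule (5) are then computed by matrix products. Equations (3), (4), (7) and (8), and the loss gradients, use only matrix products, row sums, diagonals and entrywise functions. The number of matrices is polynomial in the depth and the number of steps.

Biases, multipliers, per-layer learning rates, weight decay and clipping only introduce further linear combinations. Their coefficients are continuous functions of sums of the same matrix entries, so the argument covers them too. ∎

### A.2 Local Symmetries (Theorem 4.1)

Both tasks have the following form. There is a finite abelian group $K$ and a collection of edges $e=(\alpha,\beta,\gamma)$ with offsets $\theta_e\in K$. Coordinates are pairs $(v,a)$ with $v$ a vertex and $a\in K$. The example $(e,a,b)$ has input $\psi_{\alpha,a}+\psi_{\beta,b}$ and label $\psi_{\gamma,a+b+\theta_e}$, where

$$\psi_{v,a}=\sum_{a'\in K}h_v(a'-a)\,e_{v,a'}$$

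for some functions $h_v$.

For a group table, the vertices are three copies of $G/K$, the edges are the blocks, and $h_v$ is the indicator of $0$. After choosing coset representatives $r_\alpha$, the offset is $\theta_e=r_\alpha+r_\beta-r_\gamma$.

The *type* of an example is its edge, and the type of a coordinate is its vertex. A *shift* on a set of types assigns an element $\tau_v\in K$ to each vertex occurring in them. It permutes the indices of each of these types by

$$\tau(v,a)=(v,a+\tau_v),\qquad \tau(e,a,b)=(e,a+\tau_\alpha,b+\tau_\beta).$$

**Lemma A.1.** *Suppose that certain shifts on sets of at most $k+1$ types are declared valid, in such a way that:*

1. *a valid shift satisfies $\tau_\alpha+\tau_\beta=\tau_\gamma$ for every training edge among its types;*
2. *restrictions of valid shifts are valid;*
3. *a valid shift on at most $k$ types extends validly to any one further type.*

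*Then every array of an order-$k$ program satisfies $T(\tau i_1,\dots,\tau i_h)=T(i_1,\dots,i_h)$ whenever $\tau$ is valid on the types of $i_1,\dots,i_h$.*

*Proof.* All shifts preserve equality, kinds, minibatch weights and the input matrix. Valid shifts preserve the label matrix, by condition 1 and because test labels are zero.

Consider an instruction (2), and split its sum according to the type of $j$. For each type, choose a valid extension $\tau'$ of $\tau$. By condition 2 and induction, the summand at $(i_1,\dots,i_h,j)$ equals the summand at $(\tau i_1,\dots,\tau i_h,\tau'j)$. Since $j\mapsto\tau'j$ permutes the indices of that type, the two sums agree. ∎

The identities of the lemma pass to limits, so they hold for all order-$k$ predictors.

**Proof of Theorem 4.1** Take $k=2$, and declare a shift valid whenever it satisfies condition 1. Condition 2 is immediate.

Two distinct edges of a group table share at most one vertex. A new edge therefore has a vertex outside any two given types, and we can choose its shift to satisfy the new equation. Extension to a new vertex is unconstrained. This proves condition 3.

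For a test edge $e=(\alpha,\beta,\gamma)$ and $t\in K$, the shift $(\tau_\alpha,\tau_\beta,\tau_\gamma)=(0,0,t)$ is valid on $\{e,\gamma\}$. It fixes each example of $e$ and translates the output coordinates of $\gamma$ by $t$. Lemma A.1 gives the claimed equality. The correct logit is thus one of $|K|$ equal logits, which gives both bounds. ∎

### A.3 One Gradient Step (Theorem 4.2)

**Reduction to a Covariance** Write a neuron as $(u,v,w)\in(\mathbb R^G)^3$, so that $f(a,b)_c=\mathbb E\,w_c\,\mathrm{relu}(u_a+v_b)$. Let $S$ be the training set. Fix a test cell $(a,b)$ and put $c_*=a+b$. Define

$$
\begin{aligned}
R_c&=\sum_{(a',b')\in S:\ a'+b'=c}\mathrm{relu}(u_{a'}+v_{b'}),\\
X_j&=1[u_a+v_{a+j}>0],\qquad Y_j=1[u_{b+j}+v_b>0],\\
h_j&=1[(a,a+j)\in S]\,X_j+1[(b+j,b)\in S]\,Y_j .
\end{aligned}
$$

Bars denote averages over $G$. Initially $f=0$, so the softmax is uniform. The step adds $\eta(R_c-\bar R)$ to $w_c$, and adds $\eta\langle h-\bar h\mathbf 1,w\rangle$ to $u_a+v_b$.

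Given $(u,v)$, the last inner product is centered Gaussian with standard deviation $s=\|h-\bar h\mathbf 1\|$. Since relu is homogeneous and 1-Lipschitz, after the step we have

$$\eta^{-2}\big(f(a,b)_{c_*}-f(a,b)_c\big)=(2\pi)^{-1/2}\,\mathbb E\big[(R_{c_*}-R_c)s\big]+O(q/\eta).\tag{9}$$

We show that there is an absolute $c_0>0$ such that

$$\liminf q^{-1/2}\,\mathbb E[(R_{c_*}-R_c)s]\ge c_0\tag{10}$$

along every sequence of instances, test cells and labels $c\ne c_*$ with $q\to\infty$ and $\varepsilon\to0$. By contradiction, this gives the uniform bound $c_0/2$ for $q\ge q_0$ and $\varepsilon\le\varepsilon_0$. With (9), it proves the claim for the μ-limit.

Condition on $(u_a,v_b)$, and mark conditional moments with a prime. With $\Phi$ the standard normal distribution function, put

$$P=\Phi(u_a),\qquad Q=\Phi(v_b),\qquad \mu=P+Q,\qquad \sigma^2=P(1-P)+Q(1-Q)>0.$$

For $j\ne c_*$, the $X_j$ and $Y_j$ are independent Bernoulli variables with means $P$ and $Q$. Also $h_{c_*}=0$, and $h_j=X_j+Y_j$ for all but $2\varepsilon q$ indices.

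**Linearizing $s$** Let

$$Z=\sum_{j\ne c_*}\big((X_j+Y_j-\mu)^2-\sigma^2\big).$$

In the identity $s^2=\sum_j(h_j-\mu)^2-q(\bar h-\mu)^2$, the first sum differs from $Z$ by a variable of conditional variance $O(\varepsilon q)$. The last term has conditional variance $O(\varepsilon^2q+1)$. Hence $\mathbb E's^2=q(\sigma^2+o(1))$, and $s^2-\mathbb E's^2=Z+o(\sqrt q)$ in conditional $L^2$.

Changing one $h_j$ changes $s^2$ by $O(1)$, so the fourth central moment of $s^2$ is $O(q^2)$. Now apply

$$\Big|\sqrt x-\sqrt y-\frac{x-y}{2\sqrt y}\Big|\le\frac{(x-y)^2}{2y^{3/2}}$$

with $x=s^2$ and $y=\mathbb E's^2$. This gives, in conditional $L^2$,

$$s=\sqrt{\mathbb E's^2}+\frac{Z}{2\sigma\sqrt q}+o(1).\tag{11}$$

**Conditional Covariances** Cells with the same label have distinct rows and columns. So $R_c$ is a sum of conditionally independent terms, and $\mathrm{Var}'R_c\le q$.

Let $R_c^\circ$ be the corresponding sum over all cells of label $c$, held out or not, outside row $a$ and column $b$. Then $\mathrm{Var}'(R_c-R_c^\circ)\le\varepsilon q+2$. Since $\mathrm{Var}'Z=O(q)$, replacing $R_c$ by $R^\circ_c$ changes its covariance with $Z$ by $o(q)$.

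Up to a constant,

$$Z=\sum_{j\ne c_*}\big[(X_j-P)^2+(Y_j-Q)^2\big]+2\sum_{j\ne c_*}(X_j-P)(Y_j-Q).$$

The first sum consists of functions of single weights. All but at most two of these weights appear exactly once in $R_c^\circ$. Its covariance with $R_c^\circ$ is therefore the same for all $c$, up to $O(1)$.

The $j$th term of the second sum is centered in each of its two weights. It is uncorrelated with every cell except $(b+j,a+j)$. Because $j+j=0$, that cell has label $c_*$. Consequently

$$\mathrm{Cov}'(R_{c_*}-R_c,Z)=2q\,\Psi+o(q),$$

where, for independent standard Gaussians $U,V$,

$$\Psi=\mathbb E'\big[\mathrm{relu}(U+V)\,(1[V>-u_a]-P)\,(1[U>-v_b]-Q)\big].$$

To see that $\Psi>0$, let $U_\pm,V_\pm$ be independent copies conditioned to lie above or below their thresholds. Then $\Psi$ is $P(1-P)Q(1-Q)$ times the expectation of

$$\mathrm{relu}(U_++V_+)-\mathrm{relu}(U_++V_-)-\mathrm{relu}(U_-+V_+)+\mathrm{relu}(U_-+V_-).$$

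This is nonnegative by convexity. It is positive when $U_-+V_-<0<U_++V_+$, an event of positive probability.

By (11), $q^{-1/2}\mathrm{Cov}'(R_{c_*}-R_c,s)\to\Psi/\sigma$ for each $(u_a,v_b)$. These quantities are uniformly bounded. Indeed, $s$ is a convex 1-Lipschitz function of independent variables in $[0,2]$, so $\mathrm{Var}'s\le4$ by the convex Poincaré inequality (Boucheron et al., 2013, Theorem 3.17). By dominated convergence, the conditional covariances contribute $c_0=\mathbb E[\Psi/\sigma]>0$ to (10).

**Conditional Means** Put $g(x)=\mathbb E\,\mathrm{relu}(x+V)-\mathbb E\,\mathrm{relu}(U+V)$. All labels have equally many training cells, and $R_{c_*}$ contains no cell in row $a$ or column $b$. Hence

$$\mathbb E'(R_{c_*}-R_c)=-\iota_1g(u_a)-\iota_2g(v_b)$$

for deterministic $\iota_1,\iota_2\in\{0,1\}$. Moreover, $q^{-1/2}\mathbb E's\to\sigma$ boundedly.

The function $g(x)-x/2$ is even, has Gaussian mean zero, and increases with $|x|$. For fixed $v_b$, the quantity $\sigma$ is even in $u_a$ and decreases with $|u_a|$. Thus $\mathbb E[u_a\sigma]=0$, and Chebyshev's association inequality gives $\mathbb E[g(u_a)\sigma]\le0$. The same holds for $v_b$. The conditional means therefore make an asymptotically nonnegative contribution, which proves (10).

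**Finite Width** At width $n$, each initial output has $L^2$ norm $O(n^{-1/2})$. The update is linear in the residuals, which are Lipschitz in these outputs. Its relu gates depend only on the initial weights.

By Markov's inequality, with probability at least $0.995$, replacing the residuals by their infinite-width values changes all entries of $\eta^{-2}f$ by at most $q^{O(1)}n^{-1/2}$. After this replacement, each entry is an average of iid variables of variance $q^{O(1)}$, uniformly in $\eta\ge1$. Chebyshev's inequality and a union bound over the $q^3$ entries finish the proof. ∎

Corollary 4.3 follows from Theorems 3.2, 4.1 and 4.2 and the continuity of cross-entropy.

### A.4 Gaussian Elimination (Theorem 4.4)

**Symmetry** Relabeling coordinates according to the hidden bits, we may assume that all $\theta_e=0$. Let $z_v$ be the component of a neuron along $(e_{v,0}-e_{v,1})/\sqrt2$, and put $x_v=\lambda_vz_v$. No other component affects the margins, and $z$ is initially standard Gaussian. The margin of $(e,a,b)$ is the expectation of

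$$(-1)^{a+b}x_\gamma\,\phi\big((-1)^ax_\alpha+(-1)^bx_\beta\big).$$

Let $U_e(z)$ be the sum of these four expressions.

Suppose that an assignment of bits $\tau_v$ has even sum on every training edge. The sign change $z_v\mapsto(-1)^{\tau_v}z_v$ permutes the four expressions of each training edge. By induction on the steps, it preserves the law of $z$.

Flipping all rows and symbols, or all columns and symbols, shows that the four examples of any edge have the same margin $M_e=\mathbb EU_e/4$. If $e$ is undetermined, some such $\tau$ has odd sum on $e$. It negates $U_e$, so $M_e=0$.

**Quadratic Activation** Here $U_e=8x_\alpha x_\beta x_\gamma$. The logistic loss has negative derivative, so each step has the form

$$z_v\leftarrow z_v+\sum_{e'\ni v}c_{t,e'}\prod_{v'\in e'\setminus\{v\}}z_{v'},$$

where the sum is over training edges and all $c_{t,e'}>0$. After $T$ steps, $U_e$ is a polynomial in the initial $z$ with nonnegative coefficients. Every monomial has nonnegative Gaussian expectation. It suffices to exhibit one with all exponents even.

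Write a determined edge $e$ as the sum of a linearly independent set $F$ of training edges, so $|F|\le3p\le T$. Expand $z_\alpha z_\beta z_\gamma$ backward in time, following a monomial whose exponent vector is, modulo 2, the sum of the unused edges of $F$.

While edges remain, this sum is nonzero. So some $z_v$ has odd exponent, and $v$ lies in an unused edge $e'$. In one factor $z_v$, choose the update term of $e'$. In all other factors, choose the identity term. This adds $e'$ to the exponent vector modulo 2. After $|F|$ steps all exponents are even, and we choose identity terms thereafter.

**Relu: The Fastest Growing Neurons** Now

$$U_e=2x_\gamma\,\mathrm{sgn}(x_\alpha x_\beta)\min(|x_\alpha|,|x_\beta|).$$

Each neuron performs gradient ascent on the sum $U$ of $U_e$ over the training edges. Connected components evolve separately.

A sum of edges has the same parity of weight in each of the three vertex classes. If it is supported within an edge $e$, it is therefore $0$ or $e$. Splitting a representation of a determined edge by components, we see that it lies in the span of a single component. Restrict attention to that component, and let it have $m'$ edges.

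Put $\Lambda=1/\sqrt2$. By the choice of $\lambda_v$,

$$\Gamma(z):=\Lambda\|z\|^2-U(z)=\sum_{e}\Big[\Lambda(x_\alpha^2+x_\beta^2+x_\gamma^2)-U_e(z)\Big].$$

Each bracket is nonnegative. It vanishes exactly when $|x_\alpha|=|x_\beta|=|x_\gamma|/\sqrt2$ and $x_\alpha x_\beta x_\gamma\ge0$.

Suppose that $\Gamma(z)=0$ and $z\ne0$. By connectivity, the magnitudes are the same on all edges, and the signs satisfy every training equation. Thus $U_e(z)=\Lambda\|z\|^2/m'$ for every edge $e$ in the span. By compactness of the sphere and homogeneity, for each $\epsilon>0$ there is $C_\epsilon$ such that

$$\big|U_e(z)-\Lambda\|z\|^2/m'\big|\le\epsilon\|z\|^2+C_\epsilon\Gamma(z)\qquad\text{for all }z.\tag{12}$$

It remains to prove that $\mathbb E\|z_T\|^2\to\infty$ and $\mathbb E\Gamma(z_T)/\mathbb E\|z_T\|^2\to0$.

**Relu: These Neurons Dominate** Let $D(z)$ be the set of backpropagated gradients of $U$ when each gate at a zero preactivation may take any value in $[0,1]$. This map has compact convex values, closed graph and linear growth. For such maps, interpolated Euler iterates are precompact on bounded time intervals as $\eta\to0$, and every limit solves $\dot z\in D(z)$ (Aubin and Cellina, 1984).

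Along a solution, at almost every time, each vanishing preactivation has zero derivative. Hence $\dot U=\|\dot z\|^2$, and homogeneity gives $\langle z,\dot z\rangle=2U$. As in Lyu and Li (2020), the quotient $\rho=U/\|z\|^2$ is monotone:

$$\dot\rho=\frac{\|z\|^2\|\dot z\|^2-\langle z,\dot z\rangle^2}{\|z\|^4}\ge0,\qquad \frac{d}{dt}\log\|z\|^2=4\rho .$$

Fix $0<\zeta<\Lambda/2$. The event $\rho(0)>\Lambda-\zeta$ has positive probability. Fatou's lemma gives

$$\liminf_{\eta\to0}\mathbb E\|z_T\|^2\ge c_\zeta\,e^{4(\Lambda-\zeta)t_*},\qquad c_\zeta>0 .$$

On any solution, either $\rho(t_*)\ge\Lambda-2\zeta$, or $\rho<\Lambda-2\zeta$ throughout. Since $\Gamma\le2\Lambda\|z\|^2$, in both cases

$$\Gamma(z(t_*))-2\zeta\|z(t_*)\|^2\le2\Lambda\|z_0\|^2e^{4(\Lambda-2\zeta)t_*}.$$

The iterates satisfy $\|z_T\|\le e^{Ct_*}\|z_0\|$, so the reverse Fatou lemma applies. We obtain

$$\limsup_{\eta\to0}\frac{\mathbb E\Gamma(z_T)}{\mathbb E\|z_T\|^2}\le2\zeta+C_\zeta e^{-4\zeta t_*}.$$

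Let $t_*\to\infty$ and then $\zeta\to0$, and apply (12). ∎

### A.5 Every Finite Order (Theorem 4.5)

**Part 1** Among $m+1$ vectors in $\mathbb F_2^{3p}$, at most $3p$ lie outside the span of the others. The claim follows by exchangeability.

**Expansion** Put $\zeta=1/2-1/\nu$ and $\rho=p\,(p/100m)^\nu$. For a set $F$ of edges, let $\partial F$ be their sum modulo 2, viewed as a set of vertices. We claim that, with the probability stated in part 2,

$$|\partial F|\ge2\zeta|F|\qquad\text{for every set $F$ of at most $\rho$ of the $m+1$ edges.}\tag{13}$$

Reveal the $3s$ vertices of $s$ given edges one at a time. Each repeats an earlier vertex with conditional probability at most $s/p$. If there are at most $(3/2-\zeta)s$ repeats, then at least $2\zeta s$ vertices occur exactly once. So (13) fails with probability at most

$$\sum_{1\le s\le\rho}\binom{m+1}{s}8^s\Big(\frac sp\Big)^{(3/2-\zeta)s}
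\le\sum_{1\le s\le\rho}\Big[\frac12\Big(\frac s\rho\Big)^{1/\nu}\Big]^s
\le2\rho^{-1/\nu}=200\,m\,p^{-1-1/\nu}.$$

**Valid Shifts** Assume (13), and take $c_\nu=\zeta\,100^{-\nu}/6$, so that $3(k+1)\le\zeta\rho$. For a set $S$ of at most $3(k+1)$ vertices, define

$$\mathcal W(S)=\{\partial F:\ F\text{ is a set of training edges},\ |F|\le\rho,\ \partial F\subseteq S\}.$$

By (13), each such $F$ has size at most $|S|/2\zeta\le\rho/2$. The symmetric difference of two of them therefore has size at most $\rho$. Thus $\mathcal W(S)$ is a subspace of $\mathbb F_2^S$.

Declare a shift with vertex set $S$ valid if it is orthogonal to $\mathcal W(S)$. Every training edge within $S$ belongs to $\mathcal W(S)$, which gives condition 1 of Lemma A.1.

For $S\subseteq S'$, the definition gives $\mathcal W(S')\cap\mathbb F_2^S=\mathcal W(S)$. By duality, restriction maps $\mathcal W(S')^\perp$ onto $\mathcal W(S)^\perp$. This gives conditions 2 and 3.

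**The Test Edge** Let $e=(\alpha,\beta,\gamma)$ be the test edge. As noted in A.4, a sum of edges supported within $e$ is $0$ or $e$. If $e\in\mathcal W(e)$, then $e=\partial F$ with $|F|\le\rho/2$, and $F\cup\{e\}$ contradicts (13).

Hence $\mathcal W(e)=\{0\}$, and the shift $(0,0,1)$ is valid on $\{e,\gamma\}$. By Lemma A.1, the outputs at $(\gamma,0)$ and $(\gamma,1)$ agree on each test example, so its margin is zero. ∎
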